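# The Shortest Possible Grokking Plateau for a Weak Core Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Gning and Dohmatob (2026) computed how long one bilinear student takes to generalize on a task with a core feature of amplitude $\varepsilon$, $d$ Gaussian nuisance features and $n>d$ samples. Their plateau lasts at least order $1/(\varepsilon\rho)$, where $\rho=1-d/n$. We determine how short the plateau can be for any architecture, loss and optimizer that must find the core feature from gradients. If the first layer has width $m$ and $m\log(1/\varepsilon)=o(n-d)$, the optimal number of steps is asymptotic to

$$
\frac{1}{\log(n/d)}\,\log\frac{\rho}{\varepsilon^2(\varepsilon^2+m/n)} .
$$

Before this time every such learner is at chance level. Just after it, an explicit learner is almost perfect. For larger widths the optimum has order $n/m$. These results cover the whole scaling regime of Gning and Dohmatob. We also find the optimal test accuracy after each fixed number of steps, and show that the optimal delay at $d=n$ has order $\varepsilon^{-4}$ for large $n$.

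## 1 Introduction

A model groks when its test accuracy rises long after its training accuracy does (Power et al., 2022). Theory has mostly measured this delay for one model and one optimizer at a time, while a growing list of methods aims to remove it. Analyses of individual algorithms cannot say how far such methods can go. That requires a lower bound that holds for all of them.

The task of Gning and Dohmatob (2026) is well suited to this question. Once $n>d$, the training set determines a perfect classifier, so any delay is computational. Their plateau combines a factor $1/\varepsilon$ from the weak signal with a factor $1/\rho$ from proximity to interpolation. Their student is told which coordinate is the core, and they propose studying models that have to discover it. We show that for such models the first factor can be reduced exactly to a logarithm. The second cannot be reduced at all, short of extracting a constant fraction of the data matrix.

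**Contributions.**

- *The optimal plateau length.* We give matching lower and upper bounds with the leading constant, including the dependence on width (Theorem 7). The learner may be nonlinear, randomized and fully adaptive.
- *The optimal learning curve.* When $d/n\to\gamma$, the best test accuracy after $k$ steps is $\Phi\big(\varepsilon^2\sqrt{\gamma^{-1}+\dots+\gamma^{-k}}\big)$. For small $\varepsilon$, training accuracy $\Phi\big(\sqrt{\gamma+\dots+\gamma^{k}}\big)$ is attainable with one more step (Theorem 6). We also treat $d\ge n$ (Theorem 8).
- *An inequality that stays sharp near interpolation.* Proposition 4 bounds the progress made in one step. It gives the correct growth rate even when the number of earlier queries far exceeds $n-d$.

## 2 A Minimal Setup for Lower Bounds

### 2.1 Data Distribution

Let $D=d+1$ and $0<\varepsilon\le1$. The core direction $\mu$ is drawn from the uniform law $\sigma$ on the unit sphere of $\mathbb R^D$. Given $\mu$, examples are independent copies of

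$$
y\sim\mathrm{Unif}\{-1,1\},\qquad x=\varepsilon y\mu+z,\qquad z\sim\mathcal N(0,I-\mu\mu^\top),\quad z\perp y .
$$

This is the distribution of Gning and Dohmatob in a random basis. For a rotation-equivariant learner the basis is irrelevant, so our bounds hold for their distribution as it stands. An example is gradient descent on a fully connected network with Gaussian initialization. Some way of hiding $\mu$ is necessary, since $\operatorname{sign}\langle\mu,x\rangle$ is perfect without training.

Let $X\in\mathbb R^{n\times D}$ have rows $y_ix_i^\top$. Put $e=\mathbf 1/\sqrt n$ and $s=\varepsilon\sqrt n$. Then

$$
X=s\,e\mu^\top+\Xi(I-\mu\mu^\top),\qquad X\mu=se, \tag{1}
$$

where $\Xi$ is a standard Gaussian matrix. The labels are independent of $(\mu,X)$.

We write $\mathbb P_s$ for the law (1), which makes sense for every real $s$. We write $\mathbb P_*$ for its mixture over $s\sim\mathcal N(0,1)$. The standard normal distribution function is $\Phi$, and $\varphi$ is the standard Gaussian density in any dimension.

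### 2.2 A General Class of Learners

A **learner of width $m$** knows $n,d,\varepsilon$ and the labels, and may use randomness. In each **round** it does the following.

1. *Forward pass.* It chooses $m$ vectors $v\in\mathbb R^D$ and receives each $Xv$.
2. *Backward pass.* It then chooses $m$ vectors $u\in\mathbb R^n$ and receives each $X^\top u$.

Its choices are arbitrary measurable functions of what it has seen. At the end it outputs any measurable classifier.

Consider a network that reads $x$ through a first layer $\Theta x$, with $\Theta\in\mathbb R^{m\times D}$. Any training loss is a function of $X\Theta^\top$, the labels and the parameters. The data-dependent part of its gradient in $\Theta$ is $\Delta^\top X$, where $\Delta\in\mathbb R^{n\times m}$ is computed from those same quantities.

One full-batch or mini-batch gradient therefore costs one round, at any depth. The class includes momentum, Adam, gradient filtering, gradient orthogonalization, and all schedules of step size and weight decay.

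### 2.3 Progress Metrics

Let $\mathcal A(k)$ be the supremum, over learners of width $m$ with $k$ rounds, of the probability of classifying a fresh example correctly. It is nondecreasing, and $\mathcal A(0)=1/2$ by symmetry. For $p\in(1/2,1)$, the **optimal delay** is

$$
T_p=\min\{k:\mathcal A(k)\ge p\}.
$$

For a subspace $S\subset\mathbb R^D$, define

$$
C(S)=\frac{\|P_S\mu\|^2}{\|P_{S^\perp}\mu\|^2},\qquad R(S)=1+C(S)=\|P_{S^\perp}\mu\|^{-2}.
$$

Thus $C(S)$ is the squared cotangent of the angle between $\mu$ and $S$. A linear classifier at angle $\alpha$ from $\mu$ has test accuracy $\Phi(\varepsilon\cot\alpha)$.

## 3 High-Level Overview of the Information Dynamics

### 3.1 The Posterior and Its Consequences

Consider a deterministic adaptive scheme with $a$ orthonormal forward queries spanning $V$ and $b$ orthonormal backward queries spanning $U$. Its transcript is $\mathcal T$. Call the scheme **closed** if

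$$
e\in U,\qquad XV\subset U,\qquad a+b\le D-3 .
$$

Let $\mathbb Q$ be the law of $\mathcal T$ when $X$ is a standard Gaussian matrix. For a surjective linear map $A$, the measure $\delta(A\mu-t)\,\sigma(d\mu)$ is the uniform probability on the slice $\{\|\mu\|=1,\ A\mu=t\}$, multiplied by the density of $A\mu$ at $t$.

All four propositions below concern closed schemes.

**Proposition 1 (Joint law).** *Under $\mathbb P_s$, the pair $(\mathcal T,\mu)$ has law*

$$
(2\pi)^{b/2}e^{s^2/2}\,\|P_{V^\perp}\mu\|^{-(n-b)}\,\delta(P_UX\mu-se)\,\sigma(d\mu)\,\mathbb Q(d\mathcal T). \tag{2}
$$

In the next two statements, $W\supset V+X^\top U$ is a subspace determined by $\mathcal T$, with $\dim W\le M\le D-3$.

**Proposition 2 (Test accuracy).** *Every classifier determined by $\mathcal T$ is correct with probability at most*

$$
\Phi\big(\varepsilon\sqrt{\mathbb E_sC(W)}\big)+(D-M)^{-1/2}.
$$

**Proposition 3 (Varying the signal strength).** *Let $s>0$.*

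*(A) We have* $(D-M-2)\,\mathbb E_sC(W)\le n\,\mathbb E_sC(V)+s^2+M-b$.

*(B) If $M\le n$ and $1\le r\le n/2$, then* $\mathbb E_sR(W)^{r-1}\le \dfrac{16n}{s\varphi(s)}\,\mathbb E_*R(W)^r$.

Write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P_*)$.

**Proposition 4 (Sharp growth inequality).** *Let $n\ge d+2$ and $N=D-b+1$. Let $l,r\ge1$ be integers with $l+2r<N$. If $S\supset V$ is determined by $\mathcal T$ and $\dim S\le a+l$, then*

$$
\|C(S)\|_r\le\frac{(n-b)\,\|C(V)\|_r+l+2r-2}{N-l-2r}. \tag{3}
$$

### 3.2 Qualitative Insights

By Proposition 2, nothing beats chance until $C$ reaches order $\varepsilon^{-2}$. Neglecting $M$ in Proposition 3(A) suggests the recursion $C_{k+1}=(n/d)(C_k+\varepsilon^2)$. Knowledge of $\mu$ thus grows geometrically while test accuracy stays flat.

The rate that Proposition 3(A) actually gives is about $n/(d-M)$. This is sharp only if $M\ll n-d$. Crossing the plateau takes more than $n/(n-d)$ queries, so the argument fails when $n-d\lesssim\sqrt n$.

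Inequality (3) avoids this loss because $b$ is subtracted from both its numerator and its denominator. It concerns a random signal strength, but it controls high moments. Proposition 3(B) then lets us return to the true signal strength.

## 4 Main Results

### 4.1 Preliminaries

**Asymptotic scaling.** The parameters $d,\varepsilon$ and $1\le m\le n$ depend on $n$. Our main regime is

$$
n\to\infty,\qquad \frac dn\to\gamma\in(0,1],\qquad \kappa:=n-d\to\infty,\qquad \frac{\varepsilon^2}{\rho}\to0,\qquad \rho:=\frac\kappa n . \tag{4}
$$

It contains the regime of Gning and Dohmatob, who require $\varepsilon/\rho\to0$. Define

$$
\Lambda=\log\frac{\rho}{\varepsilon^2(\varepsilon^2+m/n)},\qquad T_\star=\frac{\Lambda}{\log(n/d)},\qquad z_p=\Phi^{-1}(p).
$$

A learner is *narrow* if $m\log(1/\varepsilon)=o(\kappa)$, and *wide* if $m\log(1/\varepsilon)\ge c\kappa$ for a constant $c>0$.

| Regime | Plateau of the bilinear student | Optimal delay $T_p$ |
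|---|---|---|
| (4), $\gamma<1$, narrow | $\Theta(1/\varepsilon)$ | $\simeq\Lambda/\log(1/\gamma)$ |
| (4), $\gamma=1$, narrow | $\simeq\log(1/\rho)/(4\varepsilon\rho)$ | $\simeq\Lambda/\rho$ |
| (4), wide | as above | $\Theta(n/m)$ |
| $d=n$, $\varepsilon\to0$, $m=o(n\varepsilon^8)$ | not computed | $\simeq z_p^2\,\varepsilon^{-4}$ |
| $d-n\gg1+n\varepsilon^4$ | not computed | $\infty$ |

*Table 1: Phase diagram for the optimal delay.* The middle column gives the gradient flow times of Gning and Dohmatob. They assume weak regularization and, at $\gamma=1$, also $\varepsilon=o(\rho^2)$.

### 4.2 Unavoidable Delay

**Theorem 5 (Informal).** *For every fixed $p\in(1/2,1)$, the optimal delay is as in Table 1. Under (4), every narrow learner is at chance level after $(1-\eta)T_\star$ rounds, for any fixed $\eta>0$. An explicit learner has accuracy tending to one after $(1+\eta)T_\star$ rounds.*

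Theorems 7 and 8 in Appendix A are the precise statements. Near interpolation, any fixed training accuracy below one is reached in $O(1)$ rounds by Theorem 6(A). So $T_p$ measures a gap between fitting and generalizing.

**Sketch of proof.** We iterate (3) with moment order $r\approx s^2+\log\kappa$. This order is $o(\kappa)$, so it does not change the growth rate. It is also large enough to absorb the factor $n/(s\varphi(s))$ in Proposition 3(B). The matching learner removes a block Krylov space from its starting vectors and outputs the top singular vector of what remains.

### 4.3 Which Parts of the Plateau Can Be Removed?

**Below interpolation.** The delay $1/\varepsilon$ can be cut to a logarithm and no further. For narrow learners with $m\le n\varepsilon^2$, the optimum is $4\log(1/\varepsilon)/\log(1/\gamma)$.

**At the interpolation edge.** If $\varepsilon=o(\rho)$, every narrow learner needs at least $(2-o(1))\rho^{-1}\log(1/\rho)$ rounds. The factor $\rho^{-1}\log(1/\rho)$ found for the bilinear student is therefore forced on all narrow learners that must discover the core.

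**At and beyond interpolation.** At $d=n$, even the optimal delay is polynomial in $1/\varepsilon$. Once $d-n\gg1+n\varepsilon^4$, no amount of computation helps.

### 4.4 Width Does Not Remove the Plateau

Write

$$
\Lambda=\log\frac1{\varepsilon^2}+\log\frac{\rho}{\varepsilon^2+m/n}.
$$

For narrow learners, the second term lies between zero and the first. Width has no leading-order effect until $m$ exceeds $n\varepsilon^2$. Over the whole narrow range it can at most halve the delay.

## 5 Related Work

**Solvable models of grokking.** The closest work is Gning and Dohmatob (2026), from which we take the task and the scaling. Levi, Beck and Bar-Sinai (2024) derive a delay that diverges near interpolation for gradient flow on a linear model. Xu, Vardi and Safran (2026) prove delay bounds for gradient descent in ridge regression. Each of these concerns a specified algorithm.

**Accelerating grokking.** Grokfast (Lee et al., 2024) filters gradients, and egalitarian gradient descent (Pasand and Dohmatob, 2026) equalizes their singular values. Applied to the networks of Section 2.2, both are subject to our lower bound.

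**Limits of first-order learning.** Rotation invariance as an obstruction to learning goes back at least to Ng (2004). Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) identify the optimal estimation error of general first-order methods after a fixed number of iterations. Theorem 6(C) is a statement of that type. A plateau length requires the number of iterations to diverge while the signal vanishes, which fixed-iteration limits do not cover.

**Matrix–vector lower bounds.** Simchowitz, El Alaoui and Recht (2018) show that overlap with a planted Wigner spike grows at most geometrically, also for batched queries. We follow their plan of bounding growth round by round. Braverman et al. (2020) exploit the conditional law of the unexplored part of a Wishart matrix. Zhang et al. (2026) write a Wishart null space as a graph over the unqueried directions, as we do in proving Proposition 4.

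A second approach reduces adaptive algorithms to block Krylov methods (Chewi et al., 2023; see also Chen et al., 2026). Dereziński, Epperly and Meyer (2026) use it to bound the worst-case cost of solving linear systems within a factor of four. Their dimension exceeds the sixth power of the condition number.

These works choose a hard matrix and ask for a linear-algebraic output. Here the distribution is prescribed, the labels carry information, and the output is an arbitrary classifier. Our additional ingredients are the moment inequality (3) and the comparison between signal strengths.

## 6 Concluding Remarks

On the core–nuisance task, part of the grokking delay comes from the optimizer and part is forced by the task. The forced part is $T_\star$. No choice of depth, loss, regularization or schedule lets a narrow learner beat it.

**Limitations and future directions.** The lower bound does not apply to a student that is given the core direction, including the original bilinear one. It gives no diverging delay when $m$ is comparable to $n$. It does not cover operations that bypass the first layer, such as whitening the inputs. The matching learner uses exact arithmetic, and we do not find the leading constant for wide learners. Anisotropic and non-Gaussian nuisance features remain open.

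## References

- Braverman, Hazan, Simchowitz, Woodworth (2020). The gradient complexity of linear regression. arXiv:1911.02212.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. COLT.
- Chen, Epperly, Mahoney, Meyer, Urschel (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- Deift, Trogdon (2021). The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. Quart. Appl. Math.
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Gning, Dohmatob (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- Lee, Kang, Kim, Lee (2024). Grokfast: accelerated grokking by amplifying slow gradients.
- Levi, Beck, Bar-Sinai (2024). Grokking in linear estimators. arXiv:2310.16441.
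- Montanari, Wu (2024). Statistically optimal first order algorithms: a proof via orthogonalization. Information and Inference.
- Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML.
- Pasand, Dohmatob (2026). Egalitarian gradient descent: a simple approach to accelerated grokking.
- Power, Burda, Edwards, Babuschkin, Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets.
- Silverstein (1985). The smallest eigenvalue of a large dimensional Wishart matrix. Ann. Probab.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
- Xu, Vardi, Safran (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.
- Zhang et al. (2026). Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

# Appendix

## A Detailed Theorems on Early Accuracy and Optimal Delay

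### A.1 Early Accuracies

**Theorem 6.**

***(A) Early fitting.*** *Let $d/n\to\gamma\in(0,\infty)$ and $\varepsilon\to0$, and fix $k\ge1$. The $k$-th conjugate gradient iterate for $\|Xw-\mathbf1\|^2$, started at zero, uses $k+1$ rounds of width one. Its training accuracy tends in probability to $\Phi\big(\sqrt{\gamma+\dots+\gamma^k}\big)$.*

***(B) A finite-sample bound.*** *Let $k\ge1$, $M=3(k+1)m\le\min(n,d)/2$ and $G_0=n/(d-M-1)$. Then*

$$
\mathcal A(k)\le\Phi\Bigg(\varepsilon\sqrt{\Big(\varepsilon^2+\frac{(1+G_0)M}{n}\Big)\sum_{j=1}^kG_0^{\,j}}\Bigg)+\sqrt{\frac2d}.
$$

***(C) The optimal curve.*** *Fix $\varepsilon$ and $k\ge1$. If $d/n\to\gamma\in(0,\infty)$ and $m=o(n)$, then*

$$
\mathcal A(k)\to\Phi\big(\varepsilon^2\sqrt{\gamma^{-1}+\dots+\gamma^{-k}}\big).
$$

### A.2 Optimal Plateau Lengths

**Theorem 7 (Below interpolation and at the edge).** *Assume (4).*

*(A) If $m\log(1/\varepsilon)=o(\kappa)$, then for every $\eta\in(0,1)$,*

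$$
\mathcal A(\lfloor(1-\eta)T_\star\rfloor)\to\tfrac12,\qquad \mathcal A(\lceil(1+\eta)T_\star\rceil)\to1 .
$$

*(B) If $m\log(1/\varepsilon)\ge c\kappa$, there is $c'=c'(c,\gamma)>0$ such that*

$$
\mathcal A(\lfloor c'n/m\rfloor)\to\tfrac12,\qquad \mathcal A(\lceil n/m\rceil)=1 .
$$

**Theorem 8 (At and beyond interpolation).**

*(A) If $d=n$, $\varepsilon\to0$ and $m=o(n\varepsilon^8)$, then $\mathcal A(\lfloor t\varepsilon^{-4}\rfloor)\to\Phi(\sqrt t)$ for every $t>0$.*

*(B) If $d\ge n+2$, then for all $k$ and $m$,*

$$
\mathcal A(k)\le\Phi\Big(\varepsilon^2\sqrt{n/(d-n-1)}\Big)+(d-n+1)^{-1/2}.
$$

## B Proofs of the Main Results

### B.1 Proof of Proposition 1

Under $\mathbb Q$, the map $P_UX$ has rank $\dim U$ almost surely. Indeed, each backward answer has a fresh Gaussian component of dimension at least $D-a>b$.

At any intermediate stage, with current spaces $V$ and $U$, put

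$$
\tau=\|P_{V^\perp}\mu\|,\qquad \nu=\frac{P_{V^\perp}\mu}{\tau},\qquad \xi=\frac{P_{U^\perp}(se-XP_V\mu)}{\tau}\in U^\perp,\qquad L=\tau^{-\dim U^\perp}\varphi(\xi).
$$

We show by induction on single queries that $\tau>0$ almost surely and that $(\mathcal T,\mu)$ has law

$$
\frac{L}{\varphi(se)}\,\delta\big(P_U(X\mu-se)\big)\,\sigma(d\mu)\,\mathbb Q(d\mathcal T). \tag{5}
$$

This holds before any query.

Given $\mu$, the matrix $X$ is standard Gaussian conditioned on $X\mu=se$. Each query adds linear constraints chosen from the past. So given $(\mathcal T,\mu)$, the block $X'=P_{U^\perp}XP_{V^\perp}$ is standard Gaussian conditioned on $X'\nu=\xi$.

**Forward query.** Let $v\perp V$ be the query and $\alpha=\langle v,\nu\rangle$. The slice in (5) is a sphere spanning an affine space of dimension at least $D-b>a$. Hence $\mu\notin V+\mathbb Rv$ almost surely, which means $|\alpha|<1$.

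The new part of the answer is $g=X'v\sim\mathcal N(\alpha\xi,(1-\alpha^2)I_{U^\perp})$. The updated quantities are

$$
\tau'=\tau\sqrt{1-\alpha^2},\qquad \xi'=\frac{\xi-\alpha g}{\sqrt{1-\alpha^2}} .
$$

We have

$$
\|\xi\|^2+\frac{\|g-\alpha\xi\|^2}{1-\alpha^2}=\|\xi'\|^2+\|g\|^2 .
$$

So $L$ times the density of $g$ equals $L'\varphi(g)$. Since $\varphi(g)\,dg$ is the law of $g$ under $\mathbb Q$, formula (5) persists.

**Backward query.** Let $u\perp U$ be the query. The new part $g=X'^\top u\in V^\perp$ is standard Gaussian conditioned on $\langle g,\nu\rangle=\langle u,\xi\rangle$. Moreover,

$$
u^\top(X\mu-se)=\tau\big(\langle g,\nu\rangle-\langle u,\xi\rangle\big).
$$

The law of $g$ is therefore

$$
\frac{\tau}{\varphi(\langle u,\xi\rangle)}\,\delta\big(u^\top(X\mu-se)\big)\,\varphi(g)\,dg ,
$$

and the prefactor equals $L'/L$.

The coarea formula lets us apply this Dirac factor to $\mu$ instead of $g$. To justify this, note that the constraint has nonzero gradient in $g$ because $\tau>0$. Its gradient in $\mu$ along the slice vanishes only if $X^\top u\in X^\top U+\mathbb R\mu$. That is a null event, since $g$ ranges over an affine space of dimension at least $D-a-1>b$. So (5) persists again.

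At the end of a closed scheme $\xi=0$, and (5) becomes (2). ∎

### B.2 Proof of Proposition 2

Let $w=P_W\mu$ and $K=D-\dim W\ge3$. The factors multiplying $\sigma$ in (2) depend on $\mu$ only through $w$. Given $(\mathcal T,w)$, we therefore have

$$
\mu=w+\sqrt{1-\|w\|^2}\,\omega,
$$

with $\omega$ uniform on the unit sphere of $W^\perp$.

Reveal $w$ to the classifier. By rotation invariance in $W^\perp$, the pair $(P_Wx,\|P_{W^\perp}x\|^2)$ is sufficient for the test label $y$. Now

$$
\|P_{W^\perp}x\|^2=\langle x,\omega\rangle^2+\chi,
$$

where $\chi\sim\chi^2_{K-1}$ is independent of $(y,P_Wx,\langle x,\omega\rangle)$.

The density of $\chi$ is unimodal, and at most $K^{-1/2}$ by Stirling's inequality. Shifting it by $t$ thus costs at most $tK^{-1/2}$ in total variation. Since $\mathbb E\langle x,\omega\rangle^2\le1$, replacing $\|P_{W^\perp}x\|^2$ by the uninformative $\chi$ changes the accuracy by at most $K^{-1/2}$.

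Finally, $P_Wx\sim\mathcal N(\varepsilon yw,I_W-ww^\top)$ given $y$. The Bayes accuracy of this Gaussian problem is $\Phi(\varepsilon\sqrt{C(W)})$. This is concave in $C(W)$, so Jensen's inequality finishes the proof. ∎

### B.3 Proof of Proposition 3

**A likelihood ratio.** Put $K=D-\dim W$ and $j=\dim W-b$. Under $\sigma$, the projection $w=P_W\mu$ has density proportional to $(1-\|w\|^2)_+^{K/2-1}$.

The vector $\beta=w/s$ lies in the $j$-dimensional affine space $\{\beta\in W:P_UX\beta=e\}$, which does not depend on $s$. By (2), with respect to a measure independent of $s>0$, the pair $(\mathcal T,\beta)$ has density

$$
\pi_s=e^{s^2/2}s^{\,j}\,(1-s^2\|\beta\|^2)^{K/2-1}(1-s^2\|P_V\beta\|^2)^{-(n-b)/2}\,\mathbf 1\{s\|\beta\|<1\}.
$$

Let $s'=s\sqrt{1-h}$ with $0<h<1$. Evaluate $C$ and $R$ at parameter $s$. Then

$$
1-s'^2\|\beta\|^2=\frac{1+hC(W)}{R(W)}, \tag{6}
$$

and likewise for $P_V\beta$ and $V$. On $\{\pi_s>0\}$ this gives

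$$
\frac{\pi_{s'}}{\pi_s}=e^{-hs^2/2}(1-h)^{j/2}\,(1+hC(W))^{K/2-1}\,(1+hC(V))^{-(n-b)/2}. \tag{7}
$$

**Part (A).** We may assume $\mathbb E_sC(V)<\infty$. Since $\mathbb E_s[\pi_{s'}/\pi_s]\le1$, the logarithm of (7) has nonpositive mean. Thus

$$
(D-M-2)\,\mathbb E_s\log(1+hC(W))\le hs^2-(M-b)\log(1-h)+nh\,\mathbb E_sC(V).
$$

Divide by $h$ and let $h\downarrow0$, using monotone convergence.

**Part (B).** Restrict the mixture $\mathbb P_*$ to $s'\in(0,s)$. We have $\varphi(s')e^{-hs^2/2}=\varphi(s)$ and $|ds'/dh|\ge s/2$. Also $C(V)\le C(W)$, $j\le n$ and $r\le n/2$. So (6) and (7) give

$$
\mathbb E_*R(W)^r\ge\frac{s\varphi(s)}2\,\mathbb E_s\Big[R(W)^r\int_0^1(1-h)^n(1+hC(W))^{-n}\,dh\Big].
$$

The integrand is at least $1/4$ for $h\le1/(2nR(W))$. The claim follows. ∎

### B.4 Proof of Proposition 4

**The posterior.** Integrate (2) against $\varphi(s)\,ds$. The factor $e^{s^2/2}$ cancels, and the constraint in direction $e$ disappears. Given $\mathcal T$, the vector $\mu$ thus has density proportional to $R(V)^{(n-b)/2}$ on the unit sphere of

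$$
\mathcal S=\ker(P_{U\cap e^\perp}X),\qquad \dim\mathcal S=N .
$$

We claim that $\mathcal S\cap V=\{0\}$. If $v$ lies in both spaces, then $Xv\in\mathbb Re$, because $XV\subset U$. Almost surely the kernel of $(I-ee^\top)X$ is $\mathbb R\mu$, and $\mu\notin V$. Hence $v=0$.

It follows that $\mathcal S$ is the graph of a linear map $\Psi:\mathcal Y\to V$, where $\mathcal Y=P_{V^\perp}\mathcal S$. Write $\mu\propto\nu+\Psi\nu$ with $\nu$ a unit vector of $\mathcal Y$. Then $R(V)=1+\|\Psi\nu\|^2$.

In the coordinate $\nu$, the uniform law on the sphere of $\mathcal S$ has density proportional to $R(V)^{-N/2}$. The posterior density of $\nu$ is therefore proportional to $R(V)^{q/2}$, where

$$
q=n-b-N=n-d-2\ge0 .
$$

**Coordinates.** Choose an $l$-dimensional space $E\subset\mathcal Y$ containing $P_{\mathcal Y}(S\cap V^\perp)$. Every vector of $\mathcal Y\cap E^\perp$ is orthogonal to $S$, so

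$$
C(S)\le\Gamma:=C(V\oplus E).
$$

Write $\nu=(t\omega+\omega')/\sqrt{1+t^2}$, with $t>0$ and unit vectors $\omega\in E$ and $\omega'\in\mathcal Y\cap E^\perp$. Then

$$
\Gamma=t^2+\|\Psi(t\omega+\omega')\|^2,\qquad 1+\Gamma=(1+t^2)R(V). \tag{8}
$$

The posterior is proportional to $(1+\Gamma)^{q/2}\,d\Omega$, where

$$
d\Omega=t^{l-1}(1+t^2)^{-(N+q)/2}\,dt\,d\omega\,d\omega' .
$$

**Integration by parts.** Let $f(\Gamma)=(1+\Gamma)^{q/2+1}\Gamma^{r-1}$. Its derivative is nonnegative and nondecreasing.

Integrate the $t$-derivative of $t^l(1+t^2)^{-(N+q)/2}f(\Gamma)$. Since $\Gamma=O(1+t^2)$ and $l+2r<N$, the boundary terms vanish and all integrals converge. We obtain

$$
(N+q)\int\frac{t^2}{1+t^2}f(\Gamma)\,d\Omega=\int\big[lf(\Gamma)+f'(\Gamma)\,t\partial_t\Gamma\big]\,d\Omega . \tag{9}
$$

With $\zeta=t\langle\Psi\omega,\Psi\omega'\rangle$,

$$
t\partial_t\Gamma=2\Gamma-2\big(\|\Psi\omega'\|^2+\zeta\big).
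$$

The reflection $\omega'\mapsto-\omega'$ preserves $d\Omega$ and sends $(\Gamma,\zeta)$ to $(\Gamma-4\zeta,-\zeta)$. Therefore

$$
\int\zeta f'(\Gamma)\,d\Omega=\frac12\int\zeta\,\big[f'(\Gamma)-f'(\Gamma-4\zeta)\big]\,d\Omega\ge0 .
$$

So the right side of (9) is at most $\int[lf+2\Gamma f']\,d\Omega$.

**Conclusion.** By (8), $t^2(1+\Gamma)/(1+t^2)=\Gamma-C(V)$. With $\mathbb E$ denoting the posterior mean, we have shown

$$
(N+q)\,\mathbb E\big[(\Gamma-C(V))\Gamma^{r-1}\big]\le(l+2r-2)\,\mathbb E\big[(1+\Gamma)\Gamma^{r-1}\big]+(q+2)\,\mathbb E\Gamma^r .
$$

Since $N+q=n-b$, this rearranges to

$$
(N-l-2r)\,\mathbb E\Gamma^r\le(n-b)\,\mathbb E[C(V)\Gamma^{r-1}]+(l+2r-2)\,\mathbb E\Gamma^{r-1}.
$$

Apply Hölder's inequality and divide by $(\mathbb E\Gamma^r)^{1-1/r}$. This proves (3) conditionally on $\mathcal T$. Minkowski's inequality removes the conditioning. ∎

### B.5 From Learners to Closed Schemes

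Condition on the labels and the learner's randomness, so that it is deterministic. Query $e$ backward at the start. In each round, add the $m$ forward answers to the backward queries. Orthonormalize the queries and pad them when they are dependent.

The original learner can be simulated from this transcript. After $i$ rounds,

$$
\dim V_i=im,\qquad \dim U_i=2im+1,\qquad e\in U_i,\qquad XV_i\subset U_i .
$$

The space $V_1$ is deterministic, and $V_{i+1}$ is determined by the first $i$ rounds. For a $k$-round learner, extend $V_k$ to $V_{k+1}$ by any fixed rule. Put

$$
W_i=V_{i+1}+X^\top U_i,\qquad M=3(k+1)m .
$$

For $i\le k$ we have $\dim W_i\le M$. If $M\le\min(n,d)/2$, the scheme is closed after each round.

### B.6 The Matching Learner

Put $\bar x=X^\top e=s\mu+\bar z$ and $H=X^\top(I-ee^\top)X$. Then $H\mu=0$. On $\mu^\perp$ we have $H=Z^\top Z$, where, given $\mu$, the matrix $Z$ is standard Gaussian of size $(n-1)\times d$ and independent of $\bar z$.

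The first round obtains $\bar x$. From $\bar x$ and independent randomness, the learner forms a starting matrix $E\in\mathbb R^{D\times m}$, specified below. Each later round applies $H$ to $m$ vectors. After $k$ rounds it knows

$$
\mathcal K=\operatorname{span}(HE,\dots,H^{k-1}E)\subset\mu^\perp,\qquad \widetilde E=(I-P_{\mathcal K})E .
$$

Let the columns of $F_1$ be an orthonormal basis for the range of $P_{\mu^\perp}E$. The next lemma uses the classical bidiagonalization of a Gaussian matrix (Silverstein, 1985), in block form. Deift and Trogdon (2021) analyze conjugate gradients on Wishart matrices in a related way.

**Lemma 9.** *If $km\le\min(n-1,d)$, there are random $m\times m$ matrices $\Pi_0=I,\Pi_1,\dots,\Pi_{k-1}$ such that*

$$
\|(I-P_{\mathcal K})F_1\|^2\le\Big(\sum_{i=0}^{k-1}\|\Pi_i\|^{-2}\Big)^{-1},
$$

*with equality when $m=1$. For each fixed unit vector $v$, the variable $\|\Pi_iv\|^2$ is distributed as $\prod_{j=1}^i\chi^2_{d-jm}/\chi^2_{n-jm}$, with all factors independent.*

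*Proof.* Starting with $Q_0B_0=0$, take successive polar decompositions

$$
ZF_i-Q_{i-1}B_{i-1}=Q_iA_i,\qquad Z^\top Q_i-F_iA_i=F_{i+1}B_i . \tag{10}
$$

The left sides are the parts of $ZF_i$ and $Z^\top Q_i$ orthogonal to the earlier blocks, so they are fresh Gaussian matrices. Hence the $A_i^2$ and $B_i^2$ are independent $m\times m$ Wishart matrices. Their degrees of freedom are $n-1-(i-1)m$ and $d-im$, respectively.

For a unit vector $v$, the standard Wishart identities give $\|B_iv\|^2\sim\chi^2_{d-im}$ and $\|A_i^{-1}v\|^{-2}\sim\chi^2_{n-im}$. These laws do not depend on $v$. Thus $\Pi_i=A_1^{-1}B_1\cdots A_i^{-1}B_i$ has the stated property.

We have $\mathcal K=Z^\top\operatorname{span}(Q_1,\dots,Q_{k-1})$. Its orthogonal complement within $\operatorname{span}(F_1,\dots,F_k)$ consists of the vectors $z=\sum F_iz_i$ with $A_iz_i+B_iz_{i+1}=0$ for $i<k$. For these vectors $z_1=(-1)^i\Pi_iz_{i+1}$, so

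$$
\|z\|^2\ge\|z_1\|^2\sum_{i=0}^{k-1}\|\Pi_i\|^{-2},
$$

with equality if $m=1$. The norm to be bounded is the supremum of $\|z_1\|/\|z\|$ over these vectors. ∎

For width one and $E=\bar x$, the vector $\widetilde E=s\mu+(I-P_{\mathcal K})\bar z$ makes an acute angle $\alpha$ with $\mu$. By the lemma,

$$
\cot^2\alpha=\frac{s^2}{\|\bar z\|^2}\sum_{i=0}^{k-1}\prod_{j=1}^i\frac{A_j^2}{B_j^2},\qquad \|\bar z\|^2\sim\chi^2_d,\quad A_j^2\sim\chi^2_{n-j},\quad B_j^2\sim\chi^2_{d-j}. \tag{11}
$$

### B.7 Proof of Theorem 6

**Part (A).** Take $m=1$ and $E=\bar x$. Since $X^\top X=H+\bar x\bar x^\top$, the iterate $w$ minimizes $\|Xw-\mathbf1\|$ over $\mathbb R\bar x+\mathcal K$.

Parametrize this space by $P_{\mu^\perp}w=\sum_{i\le k}z_iF_i$. In (10), $A_i/\sqrt n\to1$ and $B_i/\sqrt n\to\sqrt\gamma$, and also $\|\bar z\|/\sqrt n\to\sqrt\gamma$. Solving the triangular system for the coefficient of $\bar x$ gives $\langle w,\mu\rangle=O_{\mathbb P}(\varepsilon)\|z\|$.

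In the basis $(e,Q_1,\dots,Q_k)$, the map $z\mapsto Xw/\sqrt n$ therefore converges to

$$
z\mapsto(\sqrt\gamma z_1,\ z_1+\sqrt\gamma z_2,\ \dots,\ z_{k-1}+\sqrt\gamma z_k,\ z_k).
$$

Its range is the hyperplane with normal $((-\sqrt\gamma)^j)_{j=0}^k$. Hence $\|Xw-\mathbf1\|^2/n\to L:=1/\sum_{j=0}^k\gamma^j$.

The residual is orthogonal to $Xw$. So the margins $Xw$ have limiting mean $1-L$ and variance $L(1-L)$.

We finish with the symmetry argument of Gning and Dohmatob. Left rotations fixing $\mathbf 1$ preserve both $w$ and the law of $X$. Given its norm and the mean margin, the centered margin vector thus has a uniform direction in $\mathbf1^\perp$. The empirical law of the margins is then asymptotically Gaussian, and the fraction of positive margins tends to $\Phi(\sqrt{(1-L)/L})$.

**Part (B).** Since $V_1$ is deterministic, $\mathbb E_sC(V_1)=m/(D-m-2)\le G_0M/n$. Proposition 3(A) gives

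$$
\mathbb E_sC(V_{i+1})\le\mathbb E_sC(W_i)\le G_0\big(\mathbb E_sC(V_i)+\varepsilon^2+M/n\big).
$$

Iterate over $i=1,\dots,k$ and apply Proposition 2 to $W_k$.

**Part (C).** Part (B) gives the upper bound. In (11), $\cot^2\alpha\to\varepsilon^2\sum_{j=1}^k\gamma^{-j}$ in probability, which gives the lower bound. ∎

### B.8 Proof of Theorem 7

Under (4) we have $\varepsilon\to0$, $s^2=o(\kappa)$ and $\rho\le\log(n/d)=O(\rho)$. Also

$$
e^\Lambda=\frac{\kappa}{\varepsilon^2(m+s^2)} .
$$

All estimates below are for large $n$.

**A criterion for chance-level accuracy.** Suppose $k\ge1$ and $M=3(k+1)m\le d/4$. Set

$$
r=\lceil s^2+\log\kappa\rceil+1=o(\kappa),\qquad c_0=\frac{m+2r-2}{\kappa+m+2r-2},\qquad G=1+\frac{\kappa+m+2r}{d-M-2r}.
$$

We claim that

$$
c_0G^k=O(\varepsilon^{\eta-2})\ \text{ for a fixed }\eta\in(0,1]\quad\Longrightarrow\quad\mathcal A(k)\to\tfrac12 . \tag{12}
$$

Apply (3) to $V_i\subset V_{i+1}$ with $l=m$. The coefficient $n-b$ exceeds the denominator by $\kappa+m+2r-2$, whatever $i$ is. Hence

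$$
\|C(V_{i+1})\|_r+c_0\le G\,\big(\|C(V_i)\|_r+c_0\big).
$$

Since $V_0=\{0\}$, this gives $\|C(V_k)\|_r\le c_0G^k$. One more application, to $V_k\subset W_k$ with $l=M$, gives

$$
\|R(W_k)\|_r=O(1+c_0G^k)=O(\varepsilon^{\eta-2}).
$$

By Jensen's inequality and Proposition 3(B),

$$
\mathbb E_sR(W_k)\le\Big(\frac{16n}{s\varphi(s)}\Big)^{1/(r-1)}\|R(W_k)\|_r^{\,r/(r-1)} .
$$

Because $n\le\kappa/\varepsilon^2$,

$$
\log\frac{16n}{s\varphi(s)}\le\frac{s^2+\log\kappa}2+2\log\frac1\varepsilon+O(1).
$$

Now $r-1\ge s^2+\log\kappa\to\infty$, so $\mathbb E_sR(W_k)\le\varepsilon^{\eta-2-o(1)}$, uniformly over learners. Proposition 2 proves (12).

**Narrow learners: lower bound on the delay.** Here $m=o(\kappa)$, so $\Lambda\ge2\log(1/\varepsilon)\to\infty$. Moreover,

$$
\frac{mT_\star}n\le\frac{m\Lambda}\kappa\le\frac{2m\log(1/\varepsilon)+m\log(\kappa/m)}\kappa\to0 . \tag{13}
$$

Take $k=\lfloor(1-\eta)T_\star\rfloor$. Then $M=o(n)$, so $\log G=(1+o(1))\log(n/d)$ and $G^k\le e^{(1-\eta+o(1))\Lambda}$.

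Since $\log\kappa\le\Lambda+\log(m+s^2)$, we have $m+2r=O(\Lambda(m+s^2))$. Thus $c_0=O(\Lambda\varepsilon^{-2}e^{-\Lambda})$, and

$$
c_0G^k\le\varepsilon^{-2}e^{-\eta\Lambda/2}\le\varepsilon^{\eta-2}.
$$

Now apply (12).

**Narrow learners: upper bound on the delay.** Take $k=\lceil(1+\eta)T_\star\rceil$ and

$$
E=[\bar x+g_1,\ g_2,\dots,g_m],
$$

with independent standard Gaussian vectors $g_i$. Output the linear classifier given by the top left singular vector $\hat\mu$ of $\widetilde E$, signed so that $\langle\hat\mu,\bar x\rangle\ge0$.

We use $\mathbb E(\chi_\nu^2)^m\le(\nu+2m)^m$ and $\mathbb E(\chi_\nu^2)^{-m}\le(\nu-2m)^{-m}$. Since $4m\le\kappa$, Lemma 9 gives, for each unit vector $v$,

$$
\mathbb E\|\Pi_iv\|^{2m}\le\Big(\frac{d+2m}{n-2m}\Big)^{im}.
$$

The unit sphere of $\mathbb R^m$ has a $1/2$-net of size at most $5^m$, and $\|\Pi_i\|$ is at most twice the maximum over that net. With (13), this yields, uniformly in $i<k$,

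$$
\mathbb E\|\Pi_i\|^2\le20\Big(\frac{d+2m}{n-2m}\Big)^{i}=O\big((d/n)^i\big).
$$

Let $J=\lceil1/\rho\rceil$. Then $J\le k$ and $(n/d)^J=O(1)$. Keep the last $J$ terms in Lemma 9 and compare harmonic and arithmetic means:

$$
\mathbb E\|(I-P_{\mathcal K})F_1\|^2\le J^{-2}\sum_{i=k-J}^{k-1}\mathbb E\|\Pi_i\|^2=O\big(\rho\,(d/n)^k\big).
$$

Write $\widetilde E=\mu(E^\top\mu)^\top+\mathcal E$, where $\mathcal E=(I-P_{\mathcal K})P_{\mu^\perp}E$. The Gaussian matrix $P_{\mu^\perp}E$ has squared norm $O_{\mathbb P}(n)$, so

$$
\|\mathcal E\|^2=O_{\mathbb P}\big(\kappa(d/n)^k\big).
$$

The vector $E^\top\mu\in\mathbb R^m$ is Gaussian with identity covariance and mean of norm $s$. Hence $\|E^\top\mu\|^{-2}=O_{\mathbb P}(1/(m+s^2))$.

The top singular value of $\widetilde E$ is at least $\|E^\top\mu\|$. Therefore

$$
\|P_{\mu^\perp}\hat\mu\|^2\le\frac{\|\mathcal E\|^2}{\|E^\top\mu\|^2}=O_{\mathbb P}(\varepsilon^2e^{-\eta\Lambda})=o_{\mathbb P}(\varepsilon^2).
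$$

In particular $\langle\hat\mu,\bar x\rangle=s\langle\hat\mu,\mu\rangle+o_{\mathbb P}(s)$, so the sign is correct with probability tending to one. The accuracy $\Phi(\varepsilon\cot\angle(\hat\mu,\mu))$ tends to one in probability.

**Wide learners.** Take $c'<\gamma\min(1/24,c/4)$ and $k=\lfloor c'n/m\rfloor$. If $k=0$, then $\mathcal A(k)=1/2$. Otherwise $M\le6c'n\le d/4$, and

$$
k\log G\le\frac{2c'n}{d}\Big(\frac{2\kappa}m+1\Big)\le\log\frac1\varepsilon+O(1).
$$

As $c_0\le1$, criterion (12) applies with $\eta=1$.

Conversely, $\lceil n/m\rceil$ backward passes reveal $X$. It has full column rank almost surely, so $X\mu=se$ determines $\mu$. ∎

### B.9 Proof of Theorem 8

**Part (A).** Let $k=\lfloor t\varepsilon^{-4}\rfloor$. Then $kM=o(n)$ and $M/n=o(\varepsilon^2)$, so $G_0^k\to1$. Theorem 6(B) gives $\limsup\mathcal A(k)\le\Phi(\sqrt t)$.

In (11), the variables $\log(A_j^2/B_j^2)$ are independent, centered and of variance $O(1/n)$. Since $k=o(n)$, Kolmogorov's maximal inequality shows that all the products are uniformly $1+o_{\mathbb P}(1)$. Hence $\varepsilon^2\cot^2\alpha\to t$ in probability, which gives the matching bound.

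**Part (B).** Reveal all of $X$ through $n$ backward queries. This scheme is closed, with $V=\{0\}$ and $b=n$. Apply Proposition 3(A) to the row space $W$ of $X$, with $M=n$:

$$
\mathbb E_sC(W)\le\frac{n\varepsilon^2}{d-n-1}.
$$

Proposition 2 completes the proof. ∎
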